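# The equivalent channel model as an extremal wire, and three-eigenvalue interactions in wires with transverse structure

Claude

*Autonomous unpublished manuscript*

## Abstract

The transfer matrix distribution of a long wire with $N$ channels and time-reversal invariance is studied for the white noise models of Mello and Tomsovic. We assume that forward scattering connects all channels and that every channel has the same total backscattering mean free path. It is shown that transverse structure in the backscattering always lowers the largest Lyapunov exponent below its value for the Dorokhov-Mello-Pereyra-Kumar equation, and always raises the asymptotic variance of the logarithm of the product of the transmission eigenvalues. Either number therefore characterizes the equivalent channel model. We also treat $N\ge3$ chains on a homogeneous transverse lattice with backscattering within each chain. Outside a discrete set of coupling strengths, no pair interaction between the eigenvalues reproduces their joint distribution, even to exponential accuracy. This answers a question of Endesfelder.

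## I. INTRODUCTION

Quantum transport through a disordered wire is best understood if the scattering does not distinguish between the channels. The transmission eigenvalues then obey the Dorokhov-Mello-Pereyra-Kumar (DMPK) equation [1,2]. Mello and Tomsovic [3] described wires with transverse structure by giving every pair of channels its own mean free paths $l^f_{mn}$ and $l^b_{mn}$ for forward and backward scattering. They recovered the DMPK equation for the equivalent channel model (ECM),
$$\frac1{l^b_{mn}}=\frac{1+\delta_{mn}}{(N+1)\,l^b}.\tag{1}$$

Let $T$ be the transfer matrix of a wire of length $L$. We write the eigenvalues of $TT^\dagger$ as $e^{\pm\Gamma_m}$ with $0\le\Gamma_1\le\dots\le\Gamma_N$. The transmission eigenvalues are $2/(1+\cosh\Gamma_m)$. For $L\to\infty$ the vector $(\boldsymbol\Gamma-2\boldsymbol\alpha L)/\sqrt L$ has a Gaussian limit with a covariance matrix $2\mathcal A$, where $0<\alpha_1<\dots<\alpha_N$ are the Lyapunov exponents [4]. Dorokhov [5] expressed $\boldsymbol\alpha$, and Endesfelder [6] expressed $\mathcal A$, through the stationary distribution of the eigenvectors. For the ECM,
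$$2\alpha_m=mw,\qquad \mathcal A_{mn}=w\,\delta_{mn},\qquad w=\frac{2}{(N+1)\,l^b}.\tag{2}$$

For general mean free paths the stationary distribution is unknown. Two channels have been treated explicitly [7,8]. Formulas for more channels have been obtained from a random phase hypothesis [9] and from approximate closures of the Fokker-Planck (FP) equation [10]. Recent work gives the exact spectrum for an isotropic potential [11] and quantitative bounds for large random transfer matrices [12].

We ask whether transverse structure shifts the parameters (2) in a definite direction, and whether it can leave them unchanged. Suppose that forward scattering connects all channels and that $\sum_n1/l^b_{mn}=1/l^b$ for every $m$. We show that
$$2\alpha_N\;\le\;\frac{2N}{(N+1)\,l^b}\;\le\;\sum_{m,n}\mathcal A_{mn},\tag{3}$$
and that equality on either side forces (1). No small parameter is involved. To our knowledge neither inequality was known. Jensen's inequality gives only $2\alpha_N\le2/l^b$.

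A related question concerns the form of the distribution. Random matrix theory (RMT) assumes a joint density
$$p(L;\boldsymbol\Gamma)=\exp\Big\{-\sum_{m<n}U_L(\Gamma_m,\Gamma_n)-\sum_mV_L(\Gamma_m)\Big\}\tag{4}$$
with a logarithmic interaction. In the insulating regime the solution of the DMPK equation has this form with a modified interaction [13]. Endesfelder [6] left open whether some modification suffices for wires with transverse structure. We show that for homogeneous lattices of $N\ge3$ coupled chains it does not, except possibly for a discrete set of couplings.

The idea behind (3) comes from the thermodynamic uncertainty relation and its parabolic bound on generating functions [14]. Related ideas are Holland's formula for principal eigenvalues [15] and Ledrappier's inequality between drift and entropy [16]. We prove the version that we need. What makes it sharp for a wire is its combination with two exact identities of the scattering model.

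The paper is organized as follows. Section II defines the models and Sec. III introduces the generating function. Section IV derives a convexity property of this function, which is used in Sec. V to prove (3). Section VI treats the three-eigenvalue interaction. There are two appendices. Appendix A relates the generating function to the density, and Appendix B evaluates two averages over the unitary group.

## II. TRANSFER MATRIX MODELS

The transfer matrix obeys the Stratonovich equation
$$\frac{dT}{dx}=\begin{pmatrix}\gamma^{11}&\gamma^{12}\\ \gamma^{12*}&\gamma^{11*}\end{pmatrix}T,\qquad T(0)=1.\tag{5}$$
Here $\gamma^{11}=-\gamma^{11\dagger}$ and $\gamma^{12}=\gamma^{12\,T}$ are independent Gaussian white noises with zero mean. The backscattering is that of Refs. [3,6], namely $\langle\gamma^{12}\gamma^{12}\rangle=0$ and
$$\langle\gamma^{12}_{mn}(x)\gamma^{12*}_{m'n'}(x')\rangle=B_{mn}(\delta_{mm'}\delta_{nn'}+\delta_{mn'}\delta_{nm'})\,\delta(x-x'),\qquad B_{mn}=\frac{1}{(1+\delta_{mn})\,l^b_{mn}}.\tag{6}$$
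Some of the $B_{mn}$ may vanish, but not all. We use two conditions.

**(F)** The directions of the noise $\gamma^{11}$ generate the Lie algebra of $U(N)$.

**(B)** The sum $\sum_n1/l^b_{mn}=1/l^b$ does not depend on $m$.

Condition (F) is assumed throughout. It holds in the model of Mello and Tomsovic if the $l^f_{mm}$ are finite and the pairs with finite $l^f_{mn}$ form a connected graph. Under the same proviso it holds for the Hamiltonian model of Ref. [6] after the fast oscillations have been averaged out. Since $U(N)$ acts irreducibly on the backscattering directions, the full noise then generates the Lie algebra of the transfer matrix group $Sp(2N,\mathbb R)$.

We give the complex symmetric matrices the scalar product $(S,S')=\operatorname{tr}S^\dagger S'$ and define the operator $(\mathcal BS)_{mn}=2B_{mn}S_{mn}$. Under (B) its trace is $N/l^b$, so its mean eigenvalue is $w$. The ECM is the case $\mathcal B=w$.

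## III. LANGEVIN EQUATIONS AND THE GENERATING FUNCTION

A real solution of (5) is a pair $(a,a^*)$ with $da/dx=\gamma^{11}a+\gamma^{12}a^*$. For two solutions, $\operatorname{Im}a^\dagger a'$ is conserved. Let $a_1,\dots,a_N$ start from the columns of a unitary matrix $u(0)$. Orthogonalization, beginning with $a_N$, gives
$$a_m=e^{\tilde\Gamma_m/2}u_m+\sum_{n>m}c_{nm}u_n$$
with real $c_{nm}$ and a unitary matrix $u=(u_1,\dots,u_N)$. Differentiation yields
$$\frac{d\tilde\Gamma_m}{dx}=E_{mm}+E^*_{mm},\qquad\frac{du}{dx}=\gamma^{11}u+uP,\qquad E=u^\dagger\gamma^{12}u^*.\tag{7}$$
The matrix $P$ is antihermitian, with $P_{mn}=E_{mn}$ for $m<n$ and $P_{mm}=i\operatorname{Im}E_{mm}$. These are the simplified Langevin equations of Ref. [6]. For $\tilde{\boldsymbol\Gamma}$ they are exact.

Split the forward and the backward noise into independent real components. The generator of (7) is then $\sum_iX_i^2$, where
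$$X_i=Y_i+\mathbf d_i(u)\cdot\partial_{\tilde{\boldsymbol\Gamma}}$$
and the $Y_i$ are polynomial vector fields on $U(N)$. The forward components have $\mathbf d_i=0$. Averages with the weight $e^{\mathbf q\cdot\tilde{\boldsymbol\Gamma}}$ evolve with
$$\mathcal L_{\mathbf q}=\sum_i(Y_i+\mathbf q\cdot\mathbf d_i)^2.\tag{8}$$

By (F) the $Y_i$ satisfy Hörmander's bracket condition. Hence $\exp(L\mathcal L_{\mathbf q})$ has a smooth, strictly positive kernel for real $\mathbf q$ [17]. Its leading eigenvalue $e^{L\Lambda(\mathbf q)}$ is simple and has smooth positive right and left eigenfunctions, all of which depend analytically on $\mathbf q$ [18]. Pairing with the left eigenfunction shows that every smooth $h>0$ satisfies
$$\min\frac{\mathcal L_{\mathbf q}h}{h}\le\Lambda(\mathbf q)\le\max\frac{\mathcal L_{\mathbf q}h}{h}.\tag{9}$$

The function $\Lambda$ also governs the true variables $\boldsymbol\Gamma$. The average of $e^{\mathbf q\cdot\tilde{\boldsymbol\Gamma}}$ over $u(0)$ with the invariant measure $d\mu$ is a spherical function of $T$. If the numbers $q_m+m/2$ are positive and strictly increasing, this function lies between two positive multiples of $e^{\mathbf q\cdot\boldsymbol\Gamma}$ [19]. For these $\mathbf q$, which include a neighbourhood of zero,
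$$\lim_{L\to\infty}\frac1L\ln\langle e^{\mathbf q\cdot\boldsymbol\Gamma}\rangle=\Lambda(\mathbf q).\tag{10}$$
The formulas of Ref. [6] for $\boldsymbol\alpha$ and $\mathcal A$ are the first two orders of perturbation theory for this eigenvalue:
$$\Lambda(\mathbf q)=2\boldsymbol\alpha\cdot\mathbf q+\mathbf q\cdot\mathcal A\mathbf q+O(|\mathbf q|^3).\tag{11}$$

We need some coefficients of $\mathcal L_{\mathbf q}$. Equations (6) and (7) give
$$\sum_i(\mathbf q\cdot\mathbf d_i)^2=(S,\mathcal BS),\qquad S=u\,\mathrm{diag}(\mathbf q)\,u^T.\tag{12}$$

For the rest of this section assume (B), which means that $\langle\gamma^{12}(x)\gamma^{12*}(x')\rangle=\delta(x-x')/l^b$ as a matrix. Forward scattering conserves $|a|^2$. Backscattering contributes $|a|^2/l^b$ to its drift through the quadratic variation of $a$, and the same amount through the Itô correction. Thus
$$\mathcal L_{(0,\dots,0,1)}1=2/l^b.\tag{13}$$

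Next, $\sum_md\tilde\Gamma_m/dx=2\operatorname{Re}\operatorname{tr}(\gamma^{12}r^*)$ with $r=uu^T$. The backscattering part of $dr^*/dx$ is $\gamma^{12*}-r^*\gamma^{12}r^*$. Only its first term is correlated with $\gamma^{12}$. The drift of $\sum_m\tilde\Gamma_m$ is therefore constant:
$$\sum_{i,m}Y_id_{im}=N/l^b,\qquad\text{so that}\qquad\sum_m2\alpha_m=N/l^b.\tag{14}$$
This sum rule is also contained in Dorokhov's formula [5].

Finally, the function $\mathcal L_{\mathbf q}1$ is linear in $\mathcal B$ and independent of the forward scattering. For the ECM it is the constant [6]
$$\Lambda^0(\mathbf q)=w\sum_mq_m(q_m+m),\tag{15}$$
so that $\Lambda=\Lambda^0$ for the ECM. In general an average over $u$ replaces $\mathcal B$ by $w$, by Schur's lemma. Hence
$$\int\mathcal L_{\mathbf q}1\,d\mu=\Lambda^0(\mathbf q),\qquad\int\sum_i(\mathbf q\cdot\mathbf d_i)^2d\mu=w|\mathbf q|^2.\tag{16}$$

## IV. A CONVEXITY PROPERTY OF THE GENERATING FUNCTION

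Let $\Lambda_k(q)$ be the value of $\Lambda$ when the last $k$ components of $\mathbf q$ equal $q$ and the others vanish. By (10) it is the growth rate of $\langle\exp q(\Gamma_{N-k+1}+\dots+\Gamma_N)\rangle$ for $q>-1/2$. Put
$$\kappa_k=N-\tfrac12(k-1).$$

**Theorem 1.** *Assume (F), and let $1\le k\le N$. Then*
$$\Lambda_k(q)=\Phi_k\big(q(q+\kappa_k)\big),$$
*where $\Phi_k$ is either linear or satisfies $\Phi_k''(z)>0$ for all $z>-\kappa_k^2/4$. Consequently*
$$\sum_{m,n>N-k}\mathcal A_{mn}\;\ge\;\frac{2}{\kappa_k}\sum_{m>N-k}\alpha_m,\tag{17}$$
*with equality if and only if $\Phi_k$ is linear.*

*Proof.* We write $\kappa=\kappa_k$. The real span of $a_{N-k+1},\dots,a_N$ moves on the compact manifold of real $k$-planes on which $\operatorname{Im}a^\dagger a'$ vanishes. We denote the $U(N)$-invariant probability measure on this manifold by $d\mu$ as well.

The sum $\Sigma=\sum_{m>N-k}\tilde\Gamma_m$ is the logarithm of the squared volume spanned by these vectors. Hence $d_i=\sum_{m>N-k}d_{im}$ depends only on the plane. By (9), $\Lambda_k(q)$ is the leading eigenvalue of $\sum_i(Y_i+qd_i)^2$ on the manifold of planes.

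Consider the measure $\prod_md^{2N}a_m\prod_{m<n}\delta(\operatorname{Im}a_m^\dagger a_n)$ on independent $k$-tuples. It is invariant under transfer matrices. A real change of basis $b$ of the plane multiplies it by $|\det b|^{2N-(k-1)}$ and adds $\ln|\det b|^2$ to $\Sigma$. It follows that each field $Y_i+d_i\partial_\Sigma$ preserves $e^{\kappa\Sigma}d\Sigma\,d\mu$. In other words,
$$\operatorname{div}Y_i=-\kappa d_i.$$
The operators $D_i=Y_i-\kappa d_i/2$ are therefore antisymmetric in $L^2(d\mu)$, and
$$\sum_i(Y_i+qd_i)^2=\sum_i(D_i+sd_i)^2,\qquad s=q+\kappa/2.\tag{18}$$
Taking the adjoint reverses the sign of $s$. The leading eigenvalue $\lambda(s)$ is thus even, a symmetry familiar for generalized Lyapunov exponents [20]. Since $q(q+\kappa)=s^2-\kappa^2/4$, this defines $\Phi_k$, and $\Phi_k(0)=0$.

Fix $s_0>0$. Write the positive eigenfunctions at $\pm s_0$ as $\chi e^{\pm s_0g}$, normalized by $\int\chi^2d\mu=1$. Put $e_i=d_i+Y_ig$ and $|e|^2=\sum_ie_i^2$. Conjugation with $e^{sg}$ turns (18) into
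$$\mathcal K_s=\sum_iD_i^2+s\sum_i(D_ie_i+e_iD_i)+s^2|e|^2.$$
Both $\mathcal K_{s_0}\chi$ and $\mathcal K_{-s_0}\chi$ equal $\lambda(s_0)\chi$. So the term linear in $s$ annihilates $\chi$, and for every real $s$
$$\mathcal K_s\chi=\mathcal K_s^\dagger\chi=W_s\chi,\qquad W_s=\lambda(s_0)+(s^2-s_0^2)|e|^2.\tag{19}$$

It follows that $\chi^{-1}\mathcal K_s(\chi f)=\mathcal M_sf+W_sf$, where $\mathcal M_s$ is $\sum_iY_i^2$ plus a linear combination of the $Y_i$ with smooth coefficients. The adjoint relation in (19) gives $\int\chi^2\mathcal M_sf\,d\mu=0$ for all smooth $f$.

Let $f_s>0$ be the leading eigenfunction of $\mathcal M_s+W_s$, with $f_{s_0}=1$. Then
$$\lambda(s)=W_s+\mathcal M_s\ln f_s+\sum_i(Y_i\ln f_s)^2.\tag{20}$$
Integration with $\chi^2d\mu$ yields
$$\lambda(s)=\lambda(s_0)+(s^2-s_0^2)\int\chi^2|e|^2d\mu+\int\chi^2\sum_i(Y_i\ln f_s)^2d\mu.\tag{21}$$
The last term is nonnegative and of order $(s-s_0)^2$. Hence $\Phi_k''\ge0$ at the point that corresponds to $s_0$.

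Suppose that $\Phi_k''$ vanishes there. By (21), $Y_i\partial_s\ln f_s=0$ at $s=s_0$ for all $i$. The derivative of (20) at $s_0$ then reads $\lambda'(s_0)=2s_0|e|^2$, so $|e|^2$ is constant. By (19), $\chi$ is a positive eigenfunction of $\mathcal K_s$ for every $s$, with eigenvalue $W_s$. Thus $\Phi_k$ is linear.

Comparison with (11) gives
$$2\sum_{m>N-k}\alpha_m=\kappa\,\Phi_k'(0),\qquad\sum_{m,n>N-k}\mathcal A_{mn}=\Phi_k'(0)+\tfrac12\kappa^2\Phi_k''(0).$$
This proves (17) and its equality case. ∎

As a first application, consider RMT with the logarithmic interaction. Its Gaussian limits have a common variance $\sigma^2$ and mean values $(m-a)\sigma^2$, where $a$ depends on the potential [6]. The inequality (17) with $k=1$ requires $a\ge N/2$, whereas $\alpha_1>0$ requires $a<1$. Hence none of these Gaussian limits occurs for a wire of Sec. II with $N\ge2$.

## V. THE EQUIVALENT CHANNEL MODEL AS AN EXTREMAL CASE

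For the ECM, Eq. (15) gives $\Phi_k(z)=kwz$, and both inequalities in (3) are equalities.

**Theorem 2.** *Assume (F) and (B), and suppose that the $l^b_{mn}$ are not of the form (1). Then*
$$2\alpha_N<\frac{2N}{(N+1)\,l^b}<\sum_{m,n}\mathcal A_{mn}.$$
*Moreover, let $q>-1/2$.*

*(i) The growth rate of $\langle e^{q\Gamma_N}\rangle$ minus its DMPK value $wq(q+N)$ has the sign of $q(q-1)$.*

*(ii) For $q\neq0$, the growth rate of $\langle e^{q\sum_m\Gamma_m}\rangle$ exceeds its DMPK value $Nwq\big(q+\frac{N+1}2\big)$.*

*Proof.* Necessarily $N\ge2$. Put $\Delta_k(z)=\Phi_k(z)-kwz$. Equation (13) says that $\Phi_1(N+1)=2/l^b$, and Eq. (14) says that $\kappa_N\Phi_N'(0)=N/l^b$. Therefore
$$\Delta_1(0)=\Delta_1(N+1)=0,\qquad\Delta_N(0)=\Delta_N'(0)=0.\tag{22}$$

We first exclude that $\Phi_1$ or $\Phi_N$ is linear. If $\Phi_k$ is linear for $k=1$ or $k=N$, then $\Delta_k\equiv0$ by (22). At $s=0$ the operator (18) is the self-adjoint operator $\sum_iD_i^2$, and its largest eigenvalue is then $-kw\kappa_k^2/4$. By (16) the constant function has the Rayleigh quotient
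$$-\int\sum_i(D_i1)^2d\mu=-\frac{\kappa_k^2}{4}\int\sum_id_i^2\,d\mu=-\frac{kw\kappa_k^2}{4}.$$
It is therefore an eigenfunction. This means that
$$\sum_iD_i^21=-\frac{\kappa_k}{2}\sum_iY_id_i+\frac{\kappa_k^2}{4}\sum_id_i^2$$
is constant. For $k=1$ we have $\sum_iY_id_i=2/l^b-\sum_id_i^2$ by (13). For $k=N$ we have $\sum_iY_id_i=N/l^b$ by (14). In both cases $\sum_id_i^2$ is constant.

For $k=1$, Eq. (12) then shows that $2\sum_{m,n}B_{mn}|a_m|^2|a_n|^2=w|a|^4$ for every $a\in\mathbb C^N$. Hence $2B_{mn}=w$, which is (1).

For $k=N$, it shows that $\sum_{m,n}B_{mn}|r_{mn}|^2$ is the same for all symmetric unitary matrices $r$. Comparing the identity with the transposition of $m$ and $n$ gives $2B_{mn}=B_{mm}+B_{nn}$. Then
$$\sum_n\frac1{l^b_{mn}}=\Big(\frac N2+1\Big)B_{mm}+\frac12\sum_nB_{nn}.$$
By (B) all $B_{mm}$ are equal, and (1) follows again.

Both cases contradict the hypothesis. By Theorem 1, $\Delta_1$ and $\Delta_N$ thus have positive second derivatives.

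In view of (22), $\Delta_1$ is negative on $(0,N+1)$, positive outside $[0,N+1]$, and has $\Delta_1'(0)<0$. This gives (i) and $2\alpha_N=N\Phi_1'(0)<Nw$.

Likewise $\Delta_N(z)>0$ for $z\ne0$, which gives (ii). The strict form of (17) for $k=N$, together with (14), gives $\sum_{m,n}\mathcal A_{mn}>Nw$. ∎

The sum rule (14) adds two consequences. Under (F) and (B), the spectrum has the DMPK form $\alpha_m=m\alpha_1$ only for the ECM. For $N=2$, the ECM has the largest localization length $1/2\alpha_1$ at given $l^b$.

## VI. THREE-EIGENVALUE INTERACTIONS

We now consider $N$ chains with backscattering only within each chain, the case studied by Chalker and Bernhardt [21]. The forward scattering is that of Mello and Tomsovic, with independent matrix elements whose off-diagonal phases are random:
$$\frac1{l^b_{mn}}=\frac{\delta_{mn}}{l^b},\qquad\frac1{l^f_{mn}}=\frac{f_{mn}}{\varepsilon\,l^b}.\tag{23}$$
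The matrix $f$ is fixed, symmetric and nonnegative, with a positive diagonal and a connected graph. We call it homogeneous if it is invariant under a group of permutations that acts transitively on the chains. Any hypercubic cross-section with periodic boundary conditions is an example.

**Theorem 3.** *Let $N\ge3$ and let $f$ be homogeneous. There is a discrete set $Z\subset(0,\infty)$, bounded away from zero, with the following property. For $\varepsilon\notin Z$ there are no functions $U_L$ and $V_L$ such that (4) holds up to a factor $e^{o(L)}$ at $\boldsymbol\Gamma=L\mathbf x$, for all $\mathbf x$ in a neighbourhood of $2\boldsymbol\alpha$.*

*Proof.* Let $I(\mathbf x)=\sup_{\mathbf q}[\mathbf q\cdot\mathbf x-\Lambda(\mathbf q)]$. Appendix A shows that the Hessian of $\Lambda$ is positive definite. So $I$ is analytic on the range of $\nabla\Lambda$, which is open and connected. It also shows that
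$$\lim_{L\to\infty}\frac1L\ln p(L;L\mathbf x)=-I(\mathbf x)\tag{24}$$
near $2\boldsymbol\alpha$.

A mixed difference in three distinct variables annihilates the exponent in (4). The form (4) therefore implies $\partial_1\partial_2\partial_3I=0$ near $2\boldsymbol\alpha$, and hence on the whole range. Let $Z$ be the set of $\varepsilon$ for which this derivative vanishes identically.

The form domain of $\mathcal L_{\mathbf q}$ does not depend on $\varepsilon>0$ or on $\mathbf q$. Thus $\Lambda$ is jointly analytic in these variables [18], and so is the value of $\partial_1\partial_2\partial_3I$ at $\nabla\Lambda(\mathbf q)$. Hence $Z$ is either discrete or all of $(0,\infty)$. It remains to show that $Z$ contains no small $\varepsilon$.

*Expansion in $\varepsilon$.* Set $l^b=1$ and write
$$\mathcal L_{\mathbf q}=\varepsilon^{-1}\mathcal F+\Lambda^0(\mathbf q)+\mathcal V,$$
where $\mathcal F$ describes the forward scattering. The operator $\mathcal F$ is a sum of squares of generators of left multiplication. It is symmetric and preserves the polynomials in $u,u^*$ up to any given degree. By (F) its kernel consists of the constants.

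Let $G=-\mathcal F^{-1}$ on polynomials of zero mean, and $G1=0$. By (16), $\mathcal V1$ has zero mean. Define
$$h_1=G\mathcal V1,\qquad h_2=G\mathcal Vh_1,\qquad\Lambda^{(j)}=\int\mathcal Vh_j\,d\mu\quad(j=1,2),\qquad h_3=G(\mathcal Vh_2-\Lambda^{(1)}h_1).$$
For small $\varepsilon$ the function $h=1+\varepsilon h_1+\varepsilon^2h_2+\varepsilon^3h_3$ is positive. Inserting it into (9) gives
$$\Lambda=\Lambda^0+\varepsilon\Lambda^{(1)}+\varepsilon^2\Lambda^{(2)}+O(\varepsilon^3),$$
uniformly for bounded $\mathbf q$.

Let $\mathbf x$ lie in a fixed box. Since $\Lambda$ is convex and close to $\Lambda^0$ on a large ball, the supremum defining $I$ is attained inside that ball for small $\varepsilon$. The box then lies in the range of $\nabla\Lambda$, and
$$I=I^0-\varepsilon\Lambda^{(1)}+\varepsilon^2I^{(2)}+O(\varepsilon^3),\qquad I^{(2)}=\frac{|\nabla\Lambda^{(1)}|^2}{4w}-\Lambda^{(2)}.\tag{25}$$
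Here $I^0$ is quadratic, and the other terms are polynomials evaluated at $q_m=x_m/2w-m/2$.

It suffices to show that $I^{(2)}$ contains the monomial $q_1^2q_2^2q_3^2$. The mixed difference of $I$ over a suitable box is then $\varepsilon A_1+\varepsilon^2A_2+O(\varepsilon^3)$ with $A_2\ne0$, and this is nonzero for all small $\varepsilon$.

*Terms of highest degree.* For a hermitian operator $M$ on symmetric matrices put $\phi_M=(S,MS)$, with $S$ as in (12). The part of $\mathcal V$ that is quadratic in $\mathbf q$ is multiplication by $\phi_{\mathcal B_0}$, where $\mathcal B_0=\mathcal B-w$. For the model (23), $\mathcal B$ is the projector onto diagonal matrices.

Call $M$ traceless if its partial trace $\sum_bM_{ab,cb}$ vanishes. By (B), $\mathcal B_0$ is traceless. Left multiplication of $u$ acts on $\phi_M$ by conjugation of $M$. The traceless operators form an invariant subspace without invariant vectors, so $\mathcal F$ induces a negative definite map on it. Therefore $G\phi_{\mathcal B_0}=\phi_M$ for a traceless $M$ with $\operatorname{tr}M\mathcal B_0>0$.

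This $M$ inherits the invariance of the model under diagonal unitary matrices and under the symmetries of $f$. Hence
$$(MS)_{mn}=\nu_{mn}S_{mn},\qquad\nu_{mm}=\nu,\qquad\sum_{n\ne m}\nu_{mn}=-2\nu.\tag{26}$$
The last relation expresses that $M$ is traceless. Since $\operatorname{tr}M\mathcal B_0=N\nu$, we have $\nu>0$. By the Cauchy-Schwarz inequality,
$$R\equiv\sum_{m<n}\nu_{mn}^2-\frac{2N\nu^2}{N-1}\ge0.\tag{27}$$

Put $P_j=\sum_mq_m^{2j}$. Since $G$ is symmetric, the parts of highest degree of $\Lambda^{(1)}$ and $\Lambda^{(2)}$ are
$$\int\phi_{\mathcal B_0}\phi_M\,d\mu=bP_1^2+b'P_2,\qquad\int\phi_{\mathcal B_0}\phi_M^2\,d\mu=cP_1^3+c'P_1P_2+c''P_3.\tag{28}$$
Among $P_1^3$, $P_1P_2$ and $P_3$, only the first contains $q_1^2q_2^2q_3^2$. Its coefficient in $I^{(2)}$ is $4b^2/w-c$.

Appendix B evaluates $b$ and $c$ and shows, using (27), that
$$\frac{4b^2}{w}-c\;\ge\;\frac{16\,\nu^2\,Q(N)}{N^2(N+1)(N-1)^3(N+2)^2(N+3)^2(N+4)(N+5)},\tag{29}$$
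where
$$Q(N)=N^7+16N^6+72N^5+86N^4-233N^3-950N^2-1232N-640.$$
The coefficients of $Q$ change sign once, so $Q$ has exactly one positive root. Since $Q(0)<0$ and $Q(3)=19136$, we have $Q(N)>0$ for all $N\ge3$. ∎

## VII. CONCLUSION

Among wires with connected forward scattering and a common backscattering mean free path, the ECM is singled out by its limiting distribution. It alone attains the largest value of $\alpha_N$, and it alone attains the smallest asymptotic variance of $\sum_m\Gamma_m$. The proof needs no knowledge of the stationary distribution of the eigenvectors.

For homogeneous lattices of at least three chains, outside a discrete set of couplings, any description of the eigenvalue distribution requires interactions of three or more eigenvalues. These contribute to $\ln p$ at order $L$.

Two questions remain open. For $N\ge3$ our inequalities do not compare the localization length with its DMPK value. We also do not know whether the exceptional set $Z$ is empty.

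## APPENDIX A: THE DENSITY ON THE EXPONENTIAL SCALE

We first show that the Hessian of $\Lambda$ is positive definite. Let $h_{\mathbf q}$ be the positive eigenfunction of (8), and put $\beta_i=\mathbf q\cdot\mathbf d_i+Y_i\ln h_{\mathbf q}$. The eigenvalue equation reads
$$\Lambda=\sum_i(Y_i\beta_i+\beta_i^2).$$
Differentiate it twice in a direction $\mathbf v$. Then average with the stationary distribution of $\sum_i(Y_i^2+2\beta_iY_i)$, which has a positive density. The terms with second derivatives of $\ln h_{\mathbf q}$ with respect to $\mathbf q$ drop out, leaving
$$\partial_{\mathbf v}^2\Lambda=2\Big\langle\sum_i(\mathbf v\cdot\mathbf d_i+Y_ig)^2\Big\rangle,\qquad g=\partial_{\mathbf v}\ln h_{\mathbf q}.$$
If this vanishes, the function $\mathbf v\cdot\tilde{\boldsymbol\Gamma}+g(u)$ is annihilated by all $X_i$. It is then invariant under $Sp(2N,\mathbb R)$, which acts transitively on the pairs $(\tilde{\boldsymbol\Gamma},u)$. Hence $\mathbf v=0$.

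We turn to (24). Equation (10) holds near $\mathbf q=0$, and $\nabla\Lambda$ maps a neighbourhood of zero onto a neighbourhood of $2\boldsymbol\alpha$. The Gärtner-Ellis argument [22] therefore gives
$$\lim_{L\to\infty}\frac1L\ln\operatorname{Prob}(\boldsymbol\Gamma/L\in\mathcal O)=-\inf_{\mathcal O}I\tag{A1}$$
for small balls $\mathcal O$ near $2\boldsymbol\alpha$.

To pass from probabilities to the density, let $\varrho_L$ be the density of $T$ with respect to Haar measure. It solves the heat equation for a sum of squares of right-invariant vector fields that satisfy Hörmander's condition. The parabolic Harnack inequality [17] gives
$$\varrho_L(T)\le C\,\varrho_{L+1}(T_1T)$$
for all $T$, all $L\ge1$ and all $T_1$ in a given compact set.

The average of $\varrho_L$ over the unitary factors of the polar decomposition is proportional to $\bar p=p/J$, where
$$J=\prod_{m<n}|\cosh\Gamma_m-\cosh\Gamma_n|\prod_m\sinh\Gamma_m.$$
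A bounded change of $\boldsymbol\Gamma$ at fixed unitary factors is a left multiplication by a bounded matrix. Thus $\bar p(L;\boldsymbol\Gamma)\le C\bar p(L+1;\boldsymbol\Gamma')$ if $|\boldsymbol\Gamma-\boldsymbol\Gamma'|\le1$.

For small $\eta>0$, iterate this $n=\lceil\eta L\rceil$ times. For $|\boldsymbol\Gamma'-L\mathbf x|\le n$ we obtain
$$C^{-n}\bar p(L-n;\boldsymbol\Gamma')\le\bar p(L;L\mathbf x)\le C^n\bar p(L+n;\boldsymbol\Gamma').$$
The components of $\mathbf x$ are positive and distinct, so $J$ varies by a factor $e^{O(n)}$ on this ball. Multiply by $J(\boldsymbol\Gamma')$, integrate over the ball and apply (A1). The upper and lower limits of $L^{-1}\ln p(L;L\mathbf x)$ are then both $-I(\mathbf x)+O(\eta)$. Letting $\eta\to0$ proves (24).

## APPENDIX B: AVERAGES OVER THE UNITARY GROUP

We use two classical facts [23]. First, the $n$th symmetric power of the space of symmetric matrices is the direct sum of the irreducible representations of $U(N)$ with highest weights $2\lambda$. Here $\lambda$ runs over the partitions of $n$ with at most $N$ parts. Second, if $\Pi_\lambda$ is the projector onto such a component, then $\|\Pi_\lambda S^{\otimes n}\|^2$ is the zonal polynomial $C_\lambda(SS^*)$, normalized by $\sum_\lambda C_\lambda=P_1^n$.

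Schur's lemma then gives
$$\int\phi_M^n\,d\mu=\sum_\lambda\frac{\operatorname{tr}(\Pi_\lambda M^{\otimes n})}{\dim(2\lambda)}\,C_\lambda(SS^*),\tag{B1}$$
where $\operatorname{tr}(SS^*)^j=P_j$.

For positive $M$, the number $n!\operatorname{tr}(\Pi_\lambda M^{\otimes n})$ is the mean of $C_\lambda(SS^*)$ over a complex Gaussian matrix $S$ with covariance $M$. Wick's rule for this mean is a polynomial identity in $M$, so it also applies to traceless $M$. In that case every contraction of two neighbouring factors within a trace vanishes. What remains is
$$P_1^2\to t_0,\qquad P_2\to0,\qquad P_1^3\to2t_1,\qquad P_1P_2\to0,\qquad P_3\to t_2.$$
Here $t_0=\operatorname{tr}M^2$, $t_1=\operatorname{tr}M^3$ and $t_2=\operatorname{tr}\tilde M^3$, where $\tilde M_{(ad),(eb)}=M_{ab,de}$ is an $N^2\times N^2$ matrix. The term $t_2$ comes from contracting opposite factors in $\operatorname{tr}(SS^*)^3$. The ingredients of (B1) are therefore as follows.

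| $\lambda$ | $C_\lambda$ | $\operatorname{tr}\Pi_\lambda M^{\otimes n}$ | $\dim(2\lambda)$ |
|---|---|---|---|
| $(2)$ | $(P_1^2+2P_2)/3$ | $t_0/6$ | $N(N+1)(N+2)(N+3)/24$ |
| $(1,1)$ | $2(P_1^2-P_2)/3$ | $t_0/3$ | $N^2(N^2-1)/12$ |
| $(3)$ | $(P_1^3+6P_1P_2+8P_3)/15$ | $(t_1+4t_2)/45$ | $N(N+1)\cdots(N+5)/720$ |
| $(2,1)$ | $3(P_1^3+P_1P_2-2P_3)/5$ | $(t_1-t_2)/5$ | $N^2(N^2-1)(N+2)(N+3)/80$ |
| $(1,1,1)$ | $(P_1^3-3P_1P_2+2P_3)/3$ | $(t_1+t_2)/9$ | $N^2(N-1)^2(N+1)(N-2)/144$ |

Collecting the coefficients of $P_1^2$ and $P_1^3$ gives
$$b=\frac{4(N^2+3N+4)\,t_0}{N^2(N^2-1)(N+2)(N+3)},\tag{B2}$$
$$c=\frac{16}{\mathcal D}\Big[(N^4+8N^3+21N^2+26N+64)\,t_1+4(7N^2+19N+4)\,t_2\Big],\tag{B3}$$
with $\mathcal D=N^2(N-1)^2(N-2)(N+1)(N+2)(N+3)(N+4)(N+5)$.

By polarization these formulas hold for the mixed averages (28), with
$$t_0=\operatorname{tr}M\mathcal B_0,\qquad t_1=\operatorname{tr}M^2\mathcal B_0,\qquad t_2=\operatorname{tr}\tilde M^2\tilde{\mathcal B}_0.$$

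For the operator (26), $\tilde M$ acts on the pairs $(aa)$ by the matrix $\frac12(1+\delta_{ab})\nu_{ab}$. It multiplies a pair $(ad)$ with $a\neq d$ by $\frac12\nu_{ad}$. The operator $\mathcal B_0$ has the same form, with entries $\delta_{ab}-w$ in place of $\nu_{ab}$, where $w=2/(N+1)$. Using (26) and (27) we find
$$t_0=N\nu,\qquad t_1=\frac{N-3}{N-1}N\nu^2-\frac{2R}{N+1},\qquad t_2=N\nu^2+\frac{(N-1)R}{2(N+1)}.$$
Hence
$$\frac{4b^2}{w}=\frac{32\,\nu^2(N^2+3N+4)^2}{N^2(N+1)(N-1)^2(N+2)^2(N+3)^2},$$
$$c=\frac{16N(N-2)\,\nu^2}{(N-1)\,\mathcal D}\,(N^4+7N^3+39N^2+89N+104)-\frac{32R}{(N+1)\,\mathcal D}\,(N^4+N^3+9N^2+41N+68).$$
Since $R\ge0$, omitting the last term can only increase $c$. Subtracting the remaining term from $4b^2/w$ gives (29).
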